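# ATTAINABLE LOWER BOUNDS FOR ESTIMATING A MONOTONE DENSITY UNDER INDEPENDENT RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how accurately a decreasing density $f$ can be estimated at a point from independently right-censored data. For every such $f$, every censoring distribution $G$, every sample size and every point interior to the support of $f$, the nonparametric maximum likelihood estimator (NPMLE) attains the two-point lower bound within an absolute constant factor. For decreasing densities with a given upper bound, we also find the order of the minimax $L_1$ risk on $[0,1]$ for every $G$ and show that the NPMLE attains it. This order is $n^{-1/3}$ if and only if $\int_0^1(1-G)^{-1/2}<\infty$. The slope of the least concave majorant of the product-limit estimator lacks the pointwise property. In one example its mean squared error exceeds that of the NPMLE by a power of $n$. In another it converges arbitrarily slowly, along a subsequence, at points where the NPMLE is root-$n$ consistent. The proofs rest on an explicit formula for the NPMLE.

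*AMS subject classifications.* 62G07, 62N02, 62C20.

*Key words and phrases.* Censored data, monotone density, maximum likelihood, local minimax risk, modulus of continuity, least concave majorant.

## 1. Introduction

Let $\mathcal F$ be the class of concave cumulative distribution functions (cdf's) on $[0,\infty)$ that vanish at $0$. Let $X_1,\dots,X_n$ be independent lifetimes with cdf $F\in\mathcal F$, whose left derivative is $f$. Let $Y_1,\dots,Y_n$ be independent censoring times, independent of the lifetimes, with an arbitrary cdf $G$ on $(0,\infty]$. We observe $T_i=X_i\wedge Y_i$, whose cdf is $H$, and $\delta_i=I\{X_i\le Y_i\}$. We ask how well $f$ can be estimated, and whether the NPMLE $f_n$ does that well.

Without censoring, $f_n$ is the estimator of Grenander (1956). Algorithms for the censored case were given by Laslett (1982) and Denby and Vardi (1986). Huang and Zhang (1994) characterized $f_n$ and obtained its limit law at rate $n^{-1/3}$. They considered a fixed $x$ with $f'(x)<0$, $G(x)<1$ and $G(x+t)-G(x)=o(|t|^{1/2})$. Their simulations found no significant difference between $f_n$ and the slope of the least concave majorant (LCM) of the product-limit estimator. Huang and Wellner (1995) proved, under regularity conditions, that these two estimators are asymptotically equivalent at a fixed point where $f'<0$. Later theory has concentrated on the second estimator; see Lopuhaä and Musta (2017) and Westling and Carone (2020).

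The closest optimality results concern uncensored data. Cator (2008) showed that the Grenander estimator attains the two-point rate as $n\to\infty$, for a fixed monotone density that is continuous at the point of interest. Birgé (1987, 1989) found the order of the minimax $L_1$ risk and showed that the Grenander estimator attains it. The Hellinger modulus used below comes from Donoho and Liu (1991). Its use as a benchmark for each individual function follows Cai and Low (2015).

We prove that the censored NPMLE meets this benchmark in finite samples, with an absolute constant, no smoothness assumption on $f$ and no assumption on $G$. The two-point lower bound is standard, and the new part is that it is attained. We make no attempt to optimize the constant. We then obtain matching bounds for the $L_1$ risk under every $G$, and give two examples in which the LCM of the product-limit estimator is far inferior to the NPMLE.

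Below, $\overline F=1-F$, and likewise for other cdf's. An integral from $a$ to $b$ excludes $a$ and includes $b$. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

## 2. Main results

The NPMLE $F_n$, with left derivative $f_n$, maximizes
$$\sum_i\delta_i\log\phi(T_i)+\sum_i(1-\delta_i)\log\overline\Phi(T_i)$$
over concave, possibly defective, cdf's $\Phi$ with $\Phi(0)=0$ and left derivative $\phi$. The likelihood does not decrease if we interpolate $\Phi$ linearly between $0$ and the uncensored times and hold it constant afterward. We therefore take $F_n$ to be piecewise linear, with vertices $0=s_0<s_1<\dots<s_m$, and constant after $s_m$. Here $s_1,\dots,s_m$ are uncensored times and $s_m$ is the largest one. Censored times may be tied. We discard the null event that an uncensored time is tied with another observation.

Where $F<1$, put $\lambda=f/\overline F$, $\Lambda=-\log\overline F$ and
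$$b(t)=t+1/\lambda(t).$$
Thus the left tangent to $F$ at $t$ reaches height $1$ at time $b(t)$. Define $\lambda_n$, $\Lambda_n$ and $b_n$ from $F_n$ in the same way. We set $b_n(s_m)=s_m$ if $F_n(s_m)=1$, and $\lambda_n=0$, $b_n=\infty$ on $(s_m,\infty)$.

**THEOREM 1.** *For $c>0$, let $U_n(c)$ be the smallest minimizer over $0\le t<c$ of*
$$\sum_{i=1}^n\frac{1-\delta_iI\{T_i\le t\}}{c-T_i\wedge t}.\tag{2.1}$$
*Then, for all $x>0$,*
$$b_n(x)<c\iff U_n(c)\ge x.\tag{2.2}$$

REMARK. This determines the NPMLE, since $b_n(x)=\inf\{c:U_n(c)\ge x\}$ and $\Lambda_n(t)=\int_0^t ds/(b_n(s)-s)$. Relation (2.2) is a censored counterpart of the switch relation of Groeneboom (1985). Unlike the self-consistency equation of Huang and Zhang (1994), criterion (2.1) does not involve $F_n$. Their Example 1 has a censored time $t_1<1$ and a failure at $1$. There (2.2) gives $b_n=\max\{1,2t_1\}$ on $(0,1]$, in agreement with their calculation.

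**THEOREM 2.** *For all $F\in\mathcal F$, $G$, $n$, $\tau>0$ and $0<\eta\le1$,*
$$P\Big\{\sup_{t\le\tau}|\Lambda_n(t)-\Lambda(t)|>\eta\Big\}\le C\exp\{-\kappa n\overline H(\tau-)\eta^2\},$$
*provided $\overline H(\tau-)>0$.*

A related inequality for the product-limit estimator is due to Bitouzé, Laurent and Massart (1999).

For $F,\Phi\in\mathcal F$ and the same $G$, the squared Hellinger distance between the two laws of $(T_1,\delta_1)$ is
$$h^2(F,\Phi)=\int(f^{1/2}-\phi^{1/2})^2\,\overline G\,dt+\int(\overline F^{1/2}-\overline\Phi^{1/2})^2\,dG.\tag{2.3}$$
Define the modulus
$$\omega(r)=\omega_x(r)=\sup\{|\phi(x)-f(x)|:\ \Phi\in\mathcal F,\ h^2(F,\Phi)\le r\}.$$

**THEOREM 3.** *Let $F\in\mathcal F$, $G$ and $n$ be arbitrary, and let $0<F(x)<1$.*

(i) *For $0<y\le n$, there is a $\Phi\in\mathcal F$ such that every estimator $\theta_n$, even one depending on $F$, $\Phi$ and $G$, satisfies*
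$$\max_{\Psi\in\{F,\Phi\}}P_\Psi\{|\theta_n-\psi(x)|\ge\omega(y/n)/3\}\ge4^{-y-1},$$
*where $\psi$ is the left derivative of $\Psi$.*

(ii) *For all $y>0$,*
$$P_F\{|f_n(x)-f(x)|>C\omega(y/n)\}\le Ce^{-y}.$$

(iii) *Consequently, for all $p\ge1$,*
$$E_F|f_n(x)-f(x)|^p\le(Cp)^p\,\sup_{\Phi\in\mathcal F}\ \inf_{\theta_n}\ \max_{\Psi\in\{F,\Phi\}}E_\Psi|\theta_n-\psi(x)|^p.$$

Since the constants are absolute, $F$, $G$ and $x$ may vary with $n$. In particular, $x$ may approach an atom of $G$ or the end of follow-up.

**COROLLARY 1.** *Fix $F$, $G$ and $x>0$ with $H(x)<1$, and let $p\ge1$.*

(i) *If $f$ is differentiable at $x$, then $E|f_n(x)-f(x)|^p=O(n^{-p/3})$.*

(ii) *If $f$ is constant near $x$, then $E|f_n(x)-f(x)|^p=O(n^{-p/2})$.*

(iii) *If $0<a<x$ and $f$ is Lipschitz near $[a,x]$, then $\sup_{[a,x]}|f_n-f|=O_p((n^{-1}\log n)^{1/3})$.*

By (i), all moments converge in the limit theorem of Huang and Zhang for $f_n(x)$. Part (iii) may be compared with the rate $n^{-1/4}$ in their Lemma 2.

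For the global problem, let $d_n=d_n(G)$ be the unique solution in $(0,1]$ of
$$d=\int_0^1\min\{1,(nd\,\overline G(t))^{-1/2}\}\,dt.\tag{2.4}$$

**THEOREM 4.** *Let $B\ge1$ and $\mathcal F_B=\{F\in\mathcal F:f\le B\}$. There is a constant $C_B$, depending only on $B$, such that for all $G$ and $n$,*
$$\frac{d_n}{768}\le\inf_{\tilde f}\sup_{F\in\mathcal F_B}E\int_0^1|\tilde f-f|\le\sup_{F\in\mathcal F_B}E\int_0^1|f_n-f|\le C_Bd_n.$$
*The infimum is over all estimators, including those that use $G$. For fixed $G$, $d_n\asymp n^{-1/3}$ if and only if $\int_0^1\overline G^{-1/2}dt<\infty$.*

For $\overline G(t)=(1-t)^\alpha$, equation (2.4) gives the order $n^{-1/3}$ if $\alpha<2$, $n^{-1/3}(\log n)^{2/3}$ if $\alpha=2$, and $n^{-1/(1+\alpha)}$ if $\alpha>2$.

Finally, let $F_n^*$ be the product-limit estimator, held constant after the largest observation. Write $MF_n^*$ for its LCM and $DF_n^*$ for the left derivative of $MF_n^*$.

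**THEOREM 5.** (i) *Let $F$ be unit exponential, $\overline G(t)=(1-t)^\alpha$ on $[0,1]$ with $\alpha>3/2$, and $0<x<1$. Then*
$$\liminf_{n\to\infty}n^{1/\alpha}E(DF_n^*(x)-f(x))^2>0,\qquad\text{whereas}\qquad E(f_n(x)-f(x))^2=O(n^{-2/3}).$$

(ii) *Let $F$ be uniform on $[0,1]$ and let $a_n\downarrow0$. There are a cdf $G$, with $G<1$ on $[0,1)$, and a sequence of sample sizes along which, for every $0<x<1$,*
$$P\{DF_n^*(x)>f(x)+a_n\}\to1,\qquad\text{whereas}\qquad f_n(x)-f(x)=O_p(n^{-1/2}).$$

(iii) *In (ii), take $a_n=n^{-1/4}$. Let $\tilde f_n$ be the left slope of the LCM of $F_n^*(\cdot\wedge\tau_n)$, where $\tau_n$ is any data-dependent truncation time. Along the same sequence,*
$$\sup_{0<x<1}E|\tilde f_n(x)-f(x)|/\omega_x(1/n)\to\infty.$$

REMARK. Lemma 1 of Huang and Zhang (1994) states that $\sup_{[0,\tau]}|F_n-F|=O_p(n^{-1/2})$ when $H(\tau)<1$. Its proof passes through the same bound for $\sup_{[0,\tau]}|MF_n^*-F_n^*|$. Since $MF_n^*(x)\ge xDF_n^*(x)$, part (ii) shows that this intermediate bound can fail. The lemma itself is true, by Theorem 2.

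Section 3 contains the proof of Theorem 1, and Section 4 derives two tail inequalities from it. Theorems 2–5 are proved in Sections 5–8, in that order. A lemma on Hellinger distances is proved in the Appendix.

## 3. An explicit form of the NPMLE

Concavity of $F$ is equivalent to monotonicity of $b$. Indeed, if $F$ is concave and $s<t$, then
$$\overline F(t)/f(t)\ge\overline F(t)/f(s)\ge b(s)-t,$$
so $b(t)\ge b(s)$. Conversely, if $b$ is nondecreasing, then
$$\frac{f(t)}{f(s)}=\frac{b(s)-s}{b(t)-t}\exp\Big\{-\int_s^t\frac{dz}{b(z)-z}\Big\}\le\frac{b(s)-s}{b(t)-s}\le1.$$
The log-likelihood is additive over time intervals when written in terms of $b$. We can therefore use the level-set reasoning of isotonic estimation [Robertson, Wright and Dykstra (1988)].

Put $N(t)=\sum_i\delta_iI\{T_i\le t\}$, $R(t)=\sum_iI\{T_i\ge t\}$ and $\lambda_c(t)=1/(c-t)$ for $t<c$.

PROOF OF THEOREM 1. If the hazard rate equals $\lambda_c$ on $(u,v]$, this interval contributes
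$$l_c(u,v)=-(N(v)-N(u))\log(c-u)+{\sum_i}'\log\frac{c-T_i\wedge v}{c-u}$$
to the log-likelihood. Here $\sum'$ runs over the $i$ with $T_i>u$ that have no observed failure in $(u,v]$. Let $S_c=-\partial l_c/\partial c$. Then
$$(c-u)S_c(u,v)=N(v)-N(u)-{\sum_i}'\frac{T_i\wedge v-u}{c-T_i\wedge v},\tag{3.1}$$
which is nondecreasing in $c$. For $v<c$, computing the contribution of each observation gives
$$S_c(u,v)=\int_u^v\frac{dN(t)-R(t)\lambda_c(t)\,dt}{c-t}.\tag{3.2}$$
Hence $S_c$ is additive over adjacent intervals. Also, (2.1) equals $n/c-S_c(0,t)$.

Let $\beta_k$ be the value of $b_n$ on $(s_{k-1},s_k]$, so that $\beta_1<\dots<\beta_m$. Monotonicity is preserved if we raise $b_n$ slightly on $(t,s_k]$ or lower it slightly on $(s_{k-1},t]$. Therefore
$$\begin{aligned}S_{\beta_k}(t,s_k)&\ge0&&\text{for }s_{k-1}\le t<s_k,\\ S_{\beta_k}(s_{k-1},t)&\le0&&\text{for }s_{k-1}<t\le s_k,\ t<\beta_k.\end{aligned}\tag{3.3}$$
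If $\beta_m=s_m$, then every censored time is less than $s_m$, so the first derivative still exists and is given by (3.1).

Fix $c$. Let $k$ be the largest index with $\beta_k<c$, or $k=0$ if there is none.

For $t<s_k$, the interval $(t,s_k]$ is a union of intervals $(t',s_j]$ with $s_{j-1}\le t'$ and $\beta_j<c$. On each of them, (3.1) is either strictly increasing in $c$ or a positive constant. Thus (3.3) gives
$$S_c(t,s_k)>0\qquad\text{for }0\le t<s_k.\tag{3.4}$$
For $s_k<t<c$, the interval $(s_k,t]$ is a union of intervals $(s_{j-1},t']$ with $t'\le s_j$ and $\beta_j\ge c$, and possibly an interval without failures. Thus (3.1) and (3.3) give
$$S_c(s_k,t)\le0\qquad\text{for }s_k<t<c.\tag{3.5}$$
It follows that $U_n(c)=s_k$, which is (2.2). □

## 4. Deviations of the estimated hazard rate

The process $W=N-\int R\,d\Lambda$ is a martingale in the filtration of the observed data; see Gill (1983). If $g$ is predictable and $|g|\le K$, then
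$$P\Big\{\sup_t\Big|\int_0^tg\,dW\Big|\ge a,\ \int g^2R\,d\Lambda\le s\Big\}\le2\exp\Big\{-\frac{a^2}{2(s+aK)}\Big\}\tag{4.1}$$
[van de Geer (1995), Lemma 2.1]. We shall also use Le Cam's inequalities [Tsybakov (2009), Section 2.4]: with $h=h(F,\Phi)$,
$$\tfrac12(1-h^2/2)^{2n}\le\int\min(dP_F,dP_\Phi)\le(1-h^2/2)^n,\tag{4.2}$$
where $P_F$ and $P_\Phi$ are the laws of the sample.

Write $dH_1=\overline H\,d\Lambda$ for the subdistribution of an uncensored time. Let $u(c)=\sup\{t:b(t)\le c\}$, with $\sup\emptyset=0$.

For $0<F(x)<1$ and $c\ge x$, let $\Phi_{x,c}$ have hazard rate $\max(\lambda,\lambda_c)$ on $(0,x]$ and $\lambda$ afterward. This replaces $b$ by $b\wedge c$ on $(0,x]$, so $\Phi_{x,c}\in\mathcal F$. If $c<b(x)$, then $u(c)<x$ by left-continuity of $b$. In that case $\Phi_{x,c}$ equals $F$ on $[0,u(c)]$ and is linear on $[u(c),x]$, with slope $\overline F(u(c))/(c-u(c))$.

**PROPOSITION 1.** *If $0<F(x)<1$ and $c>x$, then*
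$$P\{b_n(x)<c\}\le\int\min(dP_F,dP_{\Phi_{x,c}})\le\exp\{-nh^2(F,\Phi_{x,c})/2\}.$$

PROOF. We may assume $c<b(x)$, since otherwise $\Phi_{x,c}=F$. For $x\le v<c$, let $L(v)$ be the likelihood ratio of $\Phi_{v,c}$ to $F$. This is a nonnegative martingale in $v$. By Fubini's theorem and (3.2),
$$\begin{aligned}\log L(v)&=\int_{u(c)}^v\big\{\log(\lambda_c/\lambda)\,dN-R(\lambda_c-\lambda)\,dt\big\}\\&=\int_{u(c)}^v\int_c^{b(t)}dz\,\frac{dN(t)-R(t)\lambda_z(t)\,dt}{z-t}=\int_c^{b(v)}S_z(u(z),v)\,dz.\end{aligned}$$
If $b_n(x)<c$, then $v=U_n(c)$ lies in $[x,c)$. By (3.4) and the monotonicity of (3.1), $S_z(t,v)\ge0$ for all $t<v$ and $z\ge c$. Hence $L(v)\ge1$.

The maximal inequality for nonnegative martingales, applied conditionally at time $x$, gives
$$P\Big\{\sup_{x\le v<c}L(v)\ge1\Big\}\le E\min\{1,L(x)\}.$$
The result now follows from (4.2). □

For the other direction, define
$$g_c(t)=\frac{c-b(t)}{c-t}=1-\frac{\lambda_c(t)}{\lambda(t)}$$
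when $F(t)<1$ and $b(t)<c$, and put $g_c(t)=0$ otherwise. Then $0\le g_c\le1$, and $g_c(t)$ is continuous and nondecreasing in $c$.

**PROPOSITION 2.** *If $0\le x<c$ and $J=\int_x^\infty g_c^2\,dH_1$, then*
$$P\{b_n(x+)\ge c\}\le Ce^{-\kappa nJ}.$$

PROOF. We may assume $nJ\ge1$. Write $g=g_c$ and
$$V(t)=\int_t^\infty g^2\,dH_1,\qquad V_n(t)=\int_t^\infty g^2R\,d\Lambda.$$

On the event in question, $v=U_n(c)\le x$. The function $(c-t)g(t)$ is nonnegative and nonincreasing on $(0,c)$. It is therefore a mixture of indicators of initial intervals, and these end before $c$. By (3.2) and (3.5), $\int_v^c g\,(dN-R\lambda_c\,dt)\le0$. Since $\lambda-\lambda_c=g\lambda$ where $g>0$, this says
$$\int_v^\infty g\,dW\le-V_n(v).\tag{4.3}$$

The variable $V_n(t)$ is a sum of $n$ independent copies of $\xi=\int_t^\infty g^2(s)I\{T_1\ge s\}\,d\Lambda(s)$, and $E\xi=V(t)$. Since $V\le\overline H$,
$$E\xi^k=k!\int_{t<t_1<\dots<t_k}\overline H(t_k)\prod_{j=1}^kg^2(t_j)\,d\Lambda(t_j)\le k!\,V(t).$$
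Bernstein's inequality gives
$$P\{|V_n(t)-nV(t)|\ge a\}\le2\exp\{-a^2/(4nV(t)+2a)\}.\tag{4.4}$$

Choose $K\ge1$ and $x=x_0\ge x_1\ge\dots\ge x_K=0$ with $V(x_j)=2^jJ$ for $j<K$ and $V(0)\le2^KJ$. Put $m_j=2^jnJ$. By (4.4), outside an event of probability at most $Ce^{-\kappa m_j}$,
$$V_n(x_j)\ge m_j/2\qquad\text{and}\qquad V_n(x_{j+1})\le3m_j.$$
If these hold and (4.3) holds for some $v\in[x_{j+1},x_j]$, then
$$\sup_{t\ge x_{j+1}}\Big|\int_{x_{j+1}}^tg\,dW\Big|\ge m_j/4.$$
By (4.1), this also has probability at most $Ce^{-\kappa m_j}$. Summing over $j$ completes the proof. □

## 5. Uniform error of the cumulative hazard

PROOF OF THEOREM 2. Put $\ell=\Lambda_n-\Lambda$. Let $0\le x<x'$ satisfy $0<p:=\overline H(x)\le2\overline H(x'-)$, so that $\Lambda(x')-\Lambda(x)\le\log2$. Let $0<\sigma\le1/100$.

We first show that the oscillation of $\ell$ on $[x,x']$ is at most $C\sigma$, outside an event of probability at most $C\exp(-\kappa np\sigma^2)$. In Steps 1 and 2 we discard events of this size. We may assume $np\sigma^2\ge64$.

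*Step 1. The product-limit estimator.* By binomial tail bounds, we may assume $R(x+)\le2np$ and $R(x')\ge np/4$. In particular $R(x')\ge2$, so $F_n(x')<1$ and $F_n^*(x')<1$.

Put $\ell^*=-\log\overline{F_n^*}-\Lambda$. For $x\le t\le x'$,
$$\ell^*(t)-\ell^*(x)=\int_x^t\frac{I\{R\ge np/4\}}R\,dW+\int_x^t\Big\{-\log\Big(1-\frac1R\Big)-\frac1R\Big\}dN.$$
The last term lies between $0$ and $R(x+)/R(x')^2\le\sigma/2$. Apply (4.1) to the first term with $K=s=4/(np)$ and $a=\sigma/4$. We may then assume that $\ell^*$ has oscillation at most $\sigma$ on $[x,x']$.

*Step 2. The two end pieces.* The vertices of $F_n$ divide $[x,x']$ into pieces. On each piece $b_n$ is constant, and $\ell'$ has the sign of $b-b_n$. Hence, on each piece, $\ell$ first decreases and then increases; either part may be absent.

We claim that the total decrease on the first piece is at most $\sigma$. This is clear if $\Lambda(x')-\Lambda(x)\le\sigma$. Otherwise choose $c>x$ with $\int_x^{x'}g_c\,d\Lambda=\sigma$. By the Cauchy–Schwarz inequality, $\int_x^\infty g_c^2\,dH_1\ge p\sigma^2/2$. By Proposition 2 we may assume $b_n(x+)<c$. Then $(\lambda-\lambda_n)_+\le g_c\lambda$ on the first piece, which proves the claim.

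Similarly, the total increase on the last piece is at most $\sigma$. To see this, choose $c>x'$ with $\int_x^{x'}(\lambda_c-\lambda)_+dt=\sigma$. Such a $c$ exists because the integral diverges as $c\downarrow x'$ and vanishes for $c\ge b(x')$. Comparing the two probabilities of $\{T_1\ge x'\}$ gives
$$h^2(F,\Phi_{x',c})\ge\overline H(x'-)(1-e^{-\sigma/2})^2\ge p\sigma^2/16.$$
By Proposition 1 we may assume $b_n(x')\ge c$. Then $\lambda_n\le\lambda_c$ on the last piece, as required.

*Step 3. Comparison at the vertices.* On $[0,x']$ define
$$Z(t)=\int_0^t\frac{R\,d\Lambda_n-dN}{\overline{F_n}},\qquad\rho(t)=\frac{\overline{F_n^*}(t)}{\overline{F_n}(t)},\qquad\gamma(t)=\frac{R(t)}{\overline{F_n^*}(t-)}.$$
For $s_{k-1}<t\le s_k$,
$$Z(t)-Z(s_{k-1})=-S_{\beta_k}(s_{k-1},t)/f_n(s_k),$$
and $Z$ is constant after $s_m$. By (3.3), $Z\ge0$, with equality at the vertices. This is the self-consistency property of Huang and Zhang, and (5.1) below is a local form of their Proposition 1.

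We have $dZ=\gamma\,d\rho$ and $\log\rho=\ell-\ell^*$. The function $\gamma$ is left-continuous and nonincreasing, and $\gamma(x+)\le8\gamma(x')$.

Let $v$ be a vertex with $x\le t<v\le x'$. The function $1/\gamma$ is positive and nondecreasing, and $Z(v)-Z(s)\le0$ for all $s\le v$. Hence $\rho(v)-\rho(t)=\int_t^vdZ/\gamma\le0$. By Step 1,
$$\ell(v)\le\ell(t)+\sigma.\tag{5.1}$$

Next let $u$ be a vertex with $x\le u<t\le x'$, and suppose that $\ell\le\ell(u)+\sigma$ on $(u,t)$. Then $\rho\le e^{2\sigma}\rho(u)$ there. Integration by parts gives
$$\begin{aligned}0\le Z(t)-Z(u)&=\gamma(t)(\rho(t)-\rho(u))-\int_{(u,t)}(\rho(s)-\rho(u))\,d\gamma(s+)\\&\le\gamma(t)\big\{\rho(t)-\rho(u)+7(e^{2\sigma}-1)\rho(u)\big\}.\end{aligned}$$
Consequently,
$$\ell(t)\ge\ell(u)-C\sigma.\tag{5.2}$$

*Step 4. Conclusion.* If $(x,x')$ contains no vertex, Step 2 bounds the oscillation of $\ell$ by $2\sigma$. Otherwise let $u\le v$ be its first and last vertices, and let $z$ minimize $\ell$ on $[v,x']$.

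On $[x,u]$, the function $\ell$ falls by at most $\sigma$ (Step 2) and then rises by at most $\sigma$, by (5.1). On $[u,z]$, it is at most $\ell(u)+\sigma$, by (5.1) and its shape on each piece. By (5.2) it is therefore at least $\ell(u)-C\sigma$ there. On $[z,x']$, it rises by at most $\sigma$ (Step 2). This proves the oscillation bound.

Now set $x_0=0$ and
$$x_{j+1}=\tau\wedge\inf\{t:\overline H(t)\le\overline H(x_j)/2\},$$
stopping when $x_K=\tau$. Each $[x_j,x_{j+1}]$ is an interval of the kind just treated, and $\overline H(x_j)\ge2^k\overline H(\tau-)$ for $k=K-1-j$. On this interval use $\sigma=\sigma_0\eta2^{-k/4}$, where $\sigma_0$ is a small absolute constant. The oscillations then sum to at most $\eta$. The exceptional probabilities sum to at most
$$C\sum_{k\ge0}\exp\{-\kappa2^{k/2}n\overline H(\tau-)\eta^2\}.$$
This proves the theorem when $n\overline H(\tau-)\eta^2\ge1$. In the other case it holds by enlarging $C$. □

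## 6. The pointwise bounds

We need the following lemma, which is proved in the Appendix.

**LEMMA 1.** *Let $F,\Phi\in\mathcal F$ have hazard rates $\lambda$ and $\mu$, and put $A=(\overline F\,\overline\Phi)^{1/2}$.*

(i) *We have*
$$h^2(F,\Phi)=\int_{\{A>0\}}(\lambda^{1/2}-\mu^{1/2})^2A\,\overline G\,dt.$$
*The part of this integral over $(t,\infty)$ is at most $2A(t)\overline G(t)$.*

(ii) *If $0<r<1$, $\mu\le\lambda$ on $\{F<1\}$ and $\int(1-\mu/\lambda)^2dH_1\le r$, then $h^2(F,\Phi)<5r$.*

(iii) *If $h^2(F,\Phi)<r$, then $|\phi(x+)-f(x)|\le\omega(r)$.*

(iv) *For $K\ge1$, $\omega(Kr)\le K\omega(r)$. Also $\omega(2)\ge1/(2x)$, so $\omega(r)>0$ for all $r>0$.*

PROOF OF THEOREM 3. For (i), choose $\Phi$ with $h^2(F,\Phi)\le y/n$ and $|\phi(x)-f(x)|\ge2\omega(y/n)/3$. No number is at distance less than $\omega(y/n)/3$ from both $f(x)$ and $\phi(x)$. By (4.2), the two probabilities in (i) therefore sum to at least
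$$\tfrac12(1-y/(2n))^{2n}\ge\tfrac124^{-y}.$$

For (ii), fix $r>0$ and write $\omega=\omega(5r)$. Call an event *likely* if its complement has probability at most $Ce^{-\kappa nr}$. By Lemma 1(iv), it suffices to show that $|f_n(x)-f(x)|\le C\omega$ is likely. If $r\ge1$, this holds surely, because $|f_n(x)-f(x)|\le1/x\le2\omega$. So let $r<1$, and put
$$\varepsilon=4\omega/f(x).$$

*Case 1: $\varepsilon\le1/4$.* Put $\Delta=b(x)-x$ and $c_\pm=b(x)\pm\varepsilon\Delta$. We first show that
$$\int_x^\infty g_{c_+}^2\,dH_1>r\qquad\text{and}\qquad h^2(F,\Phi_{x,c_-})\ge5r.\tag{6.1}$$

For the first inequality, let $\Psi\in\mathcal F$ be obtained by replacing $b$ with $b\vee c_+$ after $x$. If $F(c_+)=1$, this means that $\Psi$ is linear from $(x,F(x))$ to $(c_+,1)$. In all cases $\psi(x+)\le f(x)/(1+\varepsilon)$. If the first inequality failed, Lemma 1(ii) and (iii) would give
$$\frac{\varepsilon f(x)}{1+\varepsilon}\le\omega=\frac{\varepsilon f(x)}4,$$
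which is false.

For the second inequality, the density $\phi$ of $\Phi_{x,c_-}$ satisfies
$$\phi(x+)/\phi(x)=\lambda(x+)(c_--x)\le1-\varepsilon.$$
If the inequality failed, both $\phi(x)$ and $\phi(x+)$ would be within $\omega$ of $f(x)$. Their ratio would then be at least $1-\varepsilon/2$. This proves (6.1).

Let $u=u(c_-)$. For $u\le t\le x$, let $q(t)$ be the part over $(t,x]$ of the integral in Lemma 1(i) for $\Phi_{x,c_-}$. On $(u,x]$ we have $0<b-c_-\le\varepsilon\Delta$, and hence
$$(\lambda_{c_-}^{1/2}-\lambda^{1/2})^2(s)\le\lambda(s)\Big(\frac{b(s)-c_-}{c_--s}\Big)^2\le\frac{\varepsilon^2\Delta^2}{(c_--s)^3}.$$
It follows that
$$q(t)\le\frac{\varepsilon^2\overline H(t)}{2(1-\varepsilon)^2}\le\varepsilon^2\overline H(t).$$
Since $q(u)\ge5r$ and $q(x)=0$, there is a $z\in(u,x)$ with $q(z)=r$. For this $z$,
$$\varepsilon^2\overline H(z)\ge r\qquad\text{and}\qquad h^2(F,\Phi_{z,c_-})=q(u)-q(z)\ge4r.$$

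By Theorem 2, Proposition 1, and Proposition 2 with (6.1), respectively, the following three events are likely:
$$|\Lambda_n(z)-\Lambda(z)|\le\varepsilon,\qquad b_n(z)\ge c_-,\qquad b_n(x+)<c_+.$$
When they occur, both $b_n$ and $b$ lie in $[c_-,c_+]$ throughout $[z,x]$. Thus
$$|\Lambda_n(x)-\Lambda(x)|\le\varepsilon+\int_z^x(\lambda_{c_-}-\lambda_{c_+})\,dt\le\varepsilon+\log\frac{1+\varepsilon}{1-\varepsilon},$$
and $\lambda(x)/\lambda_n(x)\in[1-\varepsilon,1+\varepsilon]$. Since $f_n=\lambda_ne^{-\Lambda_n}$, we get $|\log(f_n(x)/f(x))|\le5\varepsilon$. Therefore $|f_n(x)-f(x)|\le C\omega$.

*Case 2: $\varepsilon>1/4$.* Now $f(x)<16\omega$, so it suffices to show that $f_n(x)\le e(f(x)+\omega)$ is likely. We shall find nonrandom $z<x\le c$ such that
$$\overline H(z-)\ge r,\qquad\frac{\overline F(z)}{c-z}\le f(x)+\omega,\qquad\{b_n(x)\ge c\}\text{ is likely}.\tag{6.2}$$

Suppose first that $h^2(F,\Phi_{x,x})>2r$. By Scheffé's lemma, $h^2(F,\Phi_{x,c})$ is continuous in $c\in[x,b(x)]$, and it vanishes at $b(x)$. Choose $c\in(x,b(x))$ at which it equals $2r$, and let $z=u(c)$. Lemma 1(i) gives $\overline H(z)\ge r$. The slope of $\Phi_{x,c}$ at $x$ is $\overline F(z)/(c-z)$, which gives the second part of (6.2). Proposition 1 gives the third.

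Suppose next that $h^2(F,\Phi_{x,x})\le2r$. Take $c=x$, so that $b_n(x)\ge c$ always holds. Let $w=\inf\{t:\overline H(t)\le r\}$ and $z=u(x)\wedge w$. Then $\overline H(z-)\ge r$. Let $\Phi$ equal $F$ on $[0,z]$ and be linear from $(z,F(z))$ to $(x,1)$. It is concave because $z\le u(x)$. If $z=u(x)$, then $\Phi=\Phi_{x,x}$. If $z=w$, then $h^2(F,\Phi)\le2\overline H(w)$. In both cases $h^2(F,\Phi)\le2r$, and (6.2) follows.

By Theorem 2, the event $\overline{F_n}(z)\le e\overline F(z)$ is likely. If $f_n(x)>0$, concavity gives $\overline{F_n}(z)\ge f_n(x)(b_n(x)-z)$. Hence it is likely that
$$f_n(x)\le\frac{\overline{F_n}(z)}{c-z}\le e(f(x)+\omega).$$
This proves (ii).

For (iii), use $\omega(y/n)\le y\,\omega(1/n)$ for $y\ge1$ and integrate (ii). This gives
$$E|f_n(x)-f(x)|^p\le(Cp)^p\,\omega(1/n)^p.\tag{6.3}$$
By (i) with $y=1$, the two-point risk in (iii) is at least $(\omega(1/n)/3)^p/16$. □

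PROOF OF COROLLARY 1. Let $0<d<x$ with $G(x+d)<1$, and put $s=\{r/(d\,\overline G(x+d))\}^{1/2}$. Suppose $h^2(F,\Phi)\le r$. Restrict the first integral in (2.3) to $(x,x+d)$ and then to $(x-d,x)$. By monotonicity,
$$f(x+d)^{1/2}-s\le\phi(x)^{1/2}\le f(x-d)^{1/2}+s.$$
Hence
$$\omega_x(r)\le f(x-d)-f(x+d)+2sf(x-d)^{1/2}+s^2.\tag{6.4}$$
Parts (i) and (ii) follow from (6.3) and (6.4), with $d=n^{-1/3}$ and with $d$ small and fixed, respectively.

For (iii), take $y=\log n$ and $d=(n^{-1}\log n)^{1/3}$. Apply Theorem 3(ii) and (6.4) on an equally spaced grid in $[a,x]$ with mesh of order $d$. Between grid points, use the monotonicity of $f_n$. □

## 7. The global risk

PROOF OF THEOREM 4. Write $d=d_n$ and
$$\varepsilon(t)=\min\{1,(nd\,\overline G(t))^{-1/2}\}.$$
The function $\varepsilon$ is nondecreasing, and $\int_0^1\varepsilon=d$. Thus $\varepsilon(t)\le d/(1-t)$.

*Upper bound.* The loss is at most $2$, so we may assume $d\le1/(8B)$. Both $f$ and $f_n$ vanish beyond the support of $f$. Therefore (6.3) and (6.4) give, for almost every $x\in(d,1-2d)$,
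$$E|f_n(x)-f(x)|\le C\{f(x-d)-f(x+d)+3B^{1/2}\varepsilon(x+d)\}.$$
The integral of the right side over this range is at most $CBd$.

On $[1-2d,1]$ we have $f_n,f\le2$, so this interval contributes at most $4d$.

The interval $[0,d]$ contributes at most $EF_n(d)+F(d)$. By Theorem 2, this is at most $2Bd+C(n\overline H(d))^{-1/2}$. Finally, $\overline H(d)\ge\overline G(1/2)/2$ and
$$(n\overline G(1/2))^{-1/2}=d^{1/2}\varepsilon(1/2)\le2d.$$

*Lower bound.* We use Assouad's method, as Birgé (1987) does for uncensored data. Divide $(0,1]$ into $\lceil2/d\rceil$ cells of equal length $k$, so that $d/3\le k\le d/2$. Let $t_j$ be the left endpoint of the $j$th cell, and put $\varepsilon_j=\varepsilon(t_j)/24$. Monotonicity gives $d-k\le k\sum_j\varepsilon(t_j)\le d$. Hence
$$k\sum_j\varepsilon_j\ge d/48\qquad\text{and}\qquad\sum_j\varepsilon_j\le1/8.$$

Put $a_j=\frac12-2\sum_{i<j}\varepsilon_i-\varepsilon_j$. For a binary vector $\theta$, define $f_\theta$ on the $j$th cell as follows. If $\theta_j=0$, it equals $a_j$. If $\theta_j=1$, it equals $a_j+\varepsilon_j$ on the left half and $a_j-\varepsilon_j$ on the right half. After time $1$, let $f_\theta=1/4$ until the total mass is $1$. Each $f_\theta$ is a decreasing density, with values in $[1/4,1/2]$ on $(0,1]$.

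Changing $\theta_j$ alters the density by $\varepsilon_j$ and the cdf by at most $k\varepsilon_j/2$, on the $j$th cell only. By (2.3), the squared Hellinger distance between the two laws is at most
$$2k\varepsilon_j^2\,\overline G(t_j)\le1/n.$$
The overlap in (4.2) is then at least $1/8$. The two densities are at $L_1$ distance $k\varepsilon_j$ on the cell. So the risk of any estimator on that cell, averaged over $\theta$, is at least $k\varepsilon_j/16$. Summing over $j$ gives $d/768$.

*The cube-root criterion.* Since $\overline G\le1$, equation (2.4) gives $d_n\ge n^{-1/3}$, and so $nd_n\to\infty$. Consequently,
$$(nd_n^3)^{1/2}=\int_0^1\min\{(nd_n)^{1/2},\overline G^{-1/2}\}\,dt\to\int_0^1\overline G^{-1/2}\,dt,$$
whether the limit is finite or infinite. □

## 8. Two examples

By considering the last vertex of $MF_n^*$ before $x$, we see that, for every $v\ge x$,
$$DF_n^*(x)\ge\inf_{0\le u<x}\frac{F_n^*(v)-F_n^*(u)}{v-u}.\tag{8.1}$$
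The product-limit estimator is uniformly consistent on $[0,t]$ when $\overline H(t-)>0$, but it can be inaccurate near the end of follow-up; see Gill (1983) and Chen and Lo (1997). Inequality (8.1) carries that inaccuracy back to interior points.

PROOF OF THEOREM 5. The statements about $f_n$ follow from Corollary 1.

(i) Let $s=n^{-1/\alpha}$, with $n$ so large that $1-s>x$. Consider the disjoint events
$$E_i=\{\delta_i=1,\ T_i>1-s,\ T_j\le1-s\text{ for all }j\ne i\}.$$
We have
$$P\{\delta_i=1,\ T_i>1-s\}\ge\frac{s}{e(\alpha+1)n}.$$
The condition on the other observations has probability at least $(1-1/n)^{n-1}\ge1/e$.

Fix $\eta>0$ with $1-\eta/(1-x)>e^{-x}$. On $\{T_i>x\}$, the restriction of $F_n^*$ to $[0,x]$ is a function of the other observations. Let $B_i$ be the event that this function differs from $F$ by more than $\eta$ somewhere on $[0,x]$. Then
$$P(B_i)\,\overline H(x)\le P\Big\{\sup_{[0,x]}|F_n^*-F|>\eta\Big\}\to0.$$
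By independence,
$$P\Big(\bigcup_i(E_i\setminus B_i)\Big)\ge\frac{s}{e(\alpha+1)}\big(e^{-1}-o(1)\big).$$
On this union the largest observation is uncensored, so $F_n^*(1)=1$. By (8.1),
$$DF_n^*(x)\ge\inf_{u<x}\frac{e^{-u}-\eta}{1-u}\ge1-\frac\eta{1-x}>f(x).$$
The excess over $f(x)$ is bounded below by a positive constant, which proves (i).

(ii) Put $z_k=1-4^{-k}$ for $k\ge0$ and $\eta_k=4^{-k}/k$ for $k\ge1$. We take $\overline G=\gamma_k$ on $[z_k,z_{k+1})$, where $\gamma_0=1$ and $\gamma_k=k4^k/n_k$. The sample sizes $n_k$ are chosen recursively.

The law of $F_n^*$ on $[0,z_k]$ depends on $G$ only through $\gamma_0,\dots,\gamma_{k-1}$. We can therefore choose $n_k$ larger than its predecessors and so large that $\gamma_k<\gamma_{k-1}/2$, $a_{n_k}\le\eta_k$ and
$$P\Big\{\sup_{[0,z_k]}|F_{n_k}^*-F|\le\eta_k\Big\}\ge1-1/k.\tag{8.2}$$

Let $n=n_k$. The number $\nu$ of observations exceeding $z_k$ is binomial with mean $k$, so $\nu/k\to1$ in probability. Given $\nu$, the corresponding variables $4^k(X_i-z_k)$ are independent and uniform on $(0,1)$. Let $\Gamma$ be their empirical cdf.

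There is no censoring in $(z_k,z_{k+1})$. Hence, for $v=z_k+4^{-k}s$ and $0\le s\le1/2$,
$$\overline{F_n^*}(v)=\overline{F_n^*}(z_k)(1-\Gamma(s)).$$
On the event in (8.2), this gives
$$F_n^*(v)-v\ge4^{-k}(\Gamma(s)-s)-\eta_k.$$

The variable $\nu^{1/2}\sup_{s\le1/2}(\Gamma(s)-s)$ converges in law to the maximum of a Brownian bridge on $[0,1/2]$, which is almost surely positive. So the supremum exceeds $4/k$ with probability tending to $1$. Put $v_k=z_k+4^{-k}/2$. With probability tending to $1$, the event in (8.2) occurs and some $v\in[z_k,v_k]$ satisfies $F_n^*(v)\ge v+3\eta_k$. By (8.1),
$$DF_n^*(x)\ge1+2\eta_k>1+a_n\qquad\text{for all }0<x\le z_k.$$

(iii) On $\{\tau_n\ge v_k\}$, the argument just given applies to $\tilde f_n$. So if $P\{\tau_n\ge v_k\}\ge1/2$, the risk at $x=1/2$ is at least $(\frac12-o(1))n^{-1/4}$. On the other hand, $\omega_{1/2}(1/n)=O(n^{-1/2})$ by (6.4).

Otherwise $\tilde f_n(v_k)=0$ with probability at least $1/2$, so the risk at $v_k$ is at least $1/2$. Inequality (6.4) with $d=4^{-k}/8$ gives $\omega_{v_k}(1/n)=O(k^{-1/2})$. In both cases the ratio tends to infinity. □

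## APPENDIX

PROOF OF LEMMA 1. (i) Given $Y_1=y$, the Hellinger affinity of the two laws is
$$\int_0^y(\lambda\mu)^{1/2}A\,dt+A(y),$$
where the integral is restricted to $\{A>0\}$. On that set, $A'=-(\lambda+\mu)A/2$. One minus the affinity is therefore
$$\tfrac12\int_0^y(\lambda^{1/2}-\mu^{1/2})^2A\,dt.$$
Integrating with respect to $G$ gives the formula. The tail bound follows from $(\lambda^{1/2}-\mu^{1/2})^2A\le-2A'$.

(ii) Let $w=\inf\{t:\overline H(t)\le r\}$, so that $\overline H(w)\le r\le\overline H(w-)$. Then
$$\int_0^w\frac{d\Lambda}{\overline H}\le\frac1{\overline G(w-)}\int_0^we^\Lambda\,d\Lambda\le\frac1r.$$
By the Cauchy–Schwarz inequality, $\int_0^w(\lambda-\mu)\,dt\le1$. Thus $A\le e^{1/2}\overline F$ on $[0,w]$. Split the integral in (i) at $w$, and use $(\lambda^{1/2}-\mu^{1/2})^2\le\lambda(1-\mu/\lambda)^2$ on the first part. This gives
$$h^2(F,\Phi)\le e^{1/2}(r+2r)<5r.$$

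(iii) Put $\Phi_\theta(t)=\Phi(\theta t)$ and let $\theta\downarrow1$. The left derivative of $\Phi_\theta$ at $x$ tends to $\phi(x+)$. By Scheffé's lemma, $\Phi_\theta\to\Phi$ in total variation. Hence $h^2(F,\Phi_\theta)<r$ for $\theta$ close to $1$.

(iv) The law of $(T_1,\delta_1)$ is affine in the lifetime cdf, and the squared Hellinger distance is convex. Therefore
$$h^2\big(F,F+(\Phi-F)/K\big)\le h^2(F,\Phi)/K,$$
which gives $\omega(Kr)\le K\omega(r)$. Finally, $h^2\le2$ always, and the uniform laws on $[0,x/2]$ and $[0,x]$ have left derivatives $0$ and $1/x$ at $x$. □
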